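\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Gradient-Free Minimization of Functions with Parabolic Bounds along Rays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parabolic Bounds along Rays}
\institute{}
\maketitle

\begin{abstract}
Bazarova, Beznosikov and Gasnikov minimize a non-convex function of $d$ variables that lies between two parabolas with curvatures $\mu\le L$. Their method spends about $(dL/\mu)^{d/2}$ function values per iteration. We show that only the oscillation along rays from the minimizer has an exponential price. Let $\kappa\le L/\mu$ bound the ratio of the curvatures when the parabolas are chosen separately on each ray. For every $\delta\in(0,1]$, our randomized method needs $\kappa^{(1+\delta)d/2}(2dL/\mu)^{O(1/\delta)}\log(1/\varepsilon)$ values, up to a factor $\log\log(1/\varepsilon)$. A lower bound shows that the exponent $d/2$ is optimal. The method works on any convex body, and the global parabolas may be replaced by multiples of an unknown convex function. A variant of it determines, up to polynomial and logarithmic factors, the complexity of functions bounded by an unknown quadratic form.
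\end{abstract}

\section{Introduction}

A global minimum can be found at a linear rate even if the objective has many local minima, provided that its growth around the solution is controlled. We study how the cost of this depends on the dimension. The problem is
\[
f^*=f(x^*)=\min_{x\in K}f(x),
\]
where $K\subset\R^d$ is a known convex body, $f$ is a Borel function, and the oracle returns values of $f$ at points of $K$. The paper \cite{BBG} takes $K$ to be a cube and calls $f$ ``good'' if, in the Euclidean norm,
\begin{equation}\label{good}
\frac\mu2\|x-x^*\|^2\le f(x)-f^*\le\frac L2\|x-x^*\|^2 .
\end{equation}

The ratio $L/\mu$ measures two things at once: the oscillation of $f$ along a ray from $x^*$, and the difference between rays. \textbf{In the first part} we separate them. Suppose that for every unit vector $v$ and every $t\ge0$ with $x^*+tv\in K$,
\begin{equation}\label{raygood}
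\frac{\mu(v)}2t^2\le f(x^*+tv)-f^*\le\kappa\,\frac{\mu(v)}2t^2 .
\end{equation}
The curvature $\mu(v)$ is unknown and need not be continuous in $v$. Condition \eqref{good} implies \eqref{raygood} with $\kappa=L/\mu$, but $\kappa$ can be much smaller.

We work with a wider class. Fix $p\ge1$ and $b\ge c\ge1$, and put $\phi=(f-f^*)^{1/p}$. We assume that for some \emph{unknown} convex function $g:K\to[0,\infty)$, all $x\in K$ and all $t\in[0,1]$,
\begin{gather}
g(x)\le\phi(x)\le b\,g(x),\label{env}\\
\phi\big(x^*+t(x-x^*)\big)\le c\,t\,\phi(x).\label{ray}
\end{gather}
Conditions \eqref{good} and \eqref{raygood} give $p=2$, $b=\sqrt{L/\mu}$ and $c=\sqrt\kappa$. The method knows $p,b,c$ and a number $\Delta\ge\sup_Kf-f^*$, but not $f^*$. Given $\varepsilon\in(0,1)$ and $\beta\in(0,1/2]$, it must find an \emph{$\varepsilon$-solution}, that is, a point with $f(x)-f^*\le\varepsilon\Delta$, with probability at least $1-\beta$.

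\textbf{In the second part} we assume only \eqref{env}, which by convexity implies \eqref{ray} with $c=b$. We then prove lower bounds for both settings.

Throughout, $n=d+1$, $\Lambda=\ln(e/\varepsilon)$, $B$ is the closed Euclidean unit ball, and $C$ denotes absolute constants.

\subsection{Contribution and related works}

The {\tt Multi BBS} method \cite[Theorem 1 and Corollary 1]{BBG} solves problems of class \eqref{good} in $O(\log_\alpha(1/\varepsilon))$ iterations with $O((\alpha\sqrt{dL/\mu})^d)$ calls each, where $\alpha>1$. Cabello and Giannopoulos \cite[Lemma 7]{CG} use Euclidean nets in a related search problem. When $f^*$ is known and the domain is $\R^d$, their argument gives $(5\sqrt{L/\mu})^d$ calls per iteration. Luo, Xu and Dong \cite{LXD} study Gaussian finite differences on class \eqref{good}, with a bias bound proportional to $(L-\mu)\sqrt d$.

Polynomial methods are known for convex functions with a small additive perturbation \cite{BLNR}, while larger absolute or relative errors lead to exponential lower bounds \cite{SV}. Lee and Valiant \cite{LV} minimize star-convex functions, which is \eqref{ray} with $p=c=1$, at polynomial cost and without \eqref{env}. Such functions are monotone along rays. As soon as $c>1$, a ray may contain arbitrarily many local minima.

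Our main result, Theorem \ref{main}, is the bound
\begin{equation}\label{bound}
c^{\,d}\,\exp\Big(C\sqrt{d\,\ln c\,\ln(bn)}\Big)\,(bn)^C\,\Lambda\ln(\Lambda/\beta)
\end{equation}
on the number of calls. The bounds of \cite{BBG,CG} have $L/\mu$ in the base of the exponential, and \eqref{bound} has only $\kappa$ there. For example, multiply $\|x-x^*\|^2$ by any Borel function of the direction with values in $[1,d^2]$, and by any Borel function of $x$ with values in $[1,2]$. The dimension factor is then $d^{3d/2+o(d)}$ in \cite{BBG}, $d^{d+o(d)}$ with nets, and $2^{d/2+o(d)}$ in \eqref{bound}.

Under \eqref{env} alone, Theorem \ref{convex} gives the dimension factor $b^dn^{14}$, up to logarithms. This covers approximation by arbitrary quadratic functions, which was left open in \cite{BBG}. Theorem \ref{lower} shows that the factors $c^d$ and $b^d$ are necessary.

These are bounds on oracle calls, and the computation between calls is not claimed to be efficient. Unlike {\tt Multi BBS}, our methods are randomized and lose a factor $\ln(\Lambda/\beta)$.

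Several tools come from earlier work. Exponential weights with importance sampling is due to Auer et al.\ \cite{ACFS}. Bubeck, Eldan and Lee \cite{BEL} score a candidate minimizer by contracting a distribution towards it. Exploration through minimax duality appears in \cite{BE,Lat,LatBook}, and \cite{Lat} builds it from level sets. Pigeonholing over Gaussian widths is used in \cite{LV}. Growing a known inner body goes back to the rounding step of Lenstra \cite{Len}. The main new step is Lemma \ref{star}, which constructs exploration distributions without convexity.

\section{Functions that are ``good'' along rays}

\subsection{Method intuition on a cone}

For $\psi:K\to[0,\infty)$, define $\hat\psi$ on $\R^n$ by $\hat\psi(s(x,1))=s\psi(x)$ for $s\ge0$ and $x\in K$, and by $\hat\psi=+\infty$ elsewhere. Then $\hat g$ is convex and positively homogeneous. Taking $t=s/(s+\lambda)$ in \eqref{ray} gives
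\begin{equation}\label{lift}
\hat\phi\big(z+\lambda(x^*,1)\big)\le c\,\hat\phi(z)\qquad(z\in\R^n,\ \lambda\ge0).
\end{equation}
So the set $S=\{\hat\phi\le1\}$ contains the infinite tube swept out by $S/c$ in the unknown direction $(x^*,1)$.

Informally, the plan is as follows. The cross-section of the tube has $c^{-d}$ times the measure of the projection of $S$. One may therefore hope that about $c^d$ samples test the tubes of all directions together. If $S$ looks bounded, we sample where the tubes would leave it. This either discredits many directions or reveals a distant point of $S$. Each distant point enlarges the known part of the convex set $\{\hat g\le1\}$, and this cannot happen often unless small values of $f$ are found.

\subsection{Search for a distant point}

We are given $R\ge1$ and a membership oracle for a Borel set $S\subset\R^n$, and we want a point of $S\setminus RB$. Let $Y$ be a finite set of at least two unit vectors, let $M\ge1$, and let $0<\gamma\le1/2$.

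A \emph{probe} consists of probability measures $\nu$ and $(P_y)_{y\in Y}$ on $\R^n$ with $P_y\le M\nu$ for all $y$. A mixture of probes is again a probe. A \emph{design} measurably assigns a probe to each probability vector $\pi$ on $Y$. It has \emph{margin $\gamma$ for $S$} if there is $y'\in Y$ such that, for every $\pi$, the assigned probe satisfies
\begin{equation}\label{margin}
P_{y'}(S)\ge\sum_{y\in Y}\pi(y)P_y(S\cap RB)+\gamma .
\end{equation}

\begin{algorithm}[H]
\caption{{\tt Far Search}}\label{far}
\begin{algorithmic}
\State {\bf Input:} radius $R$ and a design with parameters $Y,M,\gamma$.
\State Let $\eta:=\gamma/(2M)$, $T:=\lceil12M\gamma^{-2}\ln|Y|\rceil$, and let $\pi_1$ be uniform.
\For{$t=1,\dots,T$}
\State Take the probe assigned to $\pi_t$ and draw $w'\sim\nu$.
\State For all $y$, put $r_t(y):=\frac{dP_y}{d\nu}(w')\,1_S(w')$ and $\pi_{t+1}(y)\propto\pi_t(y)e^{\eta r_t(y)}$.
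\State Draw $y\sim\pi_t$ and $w\sim P_y$. If $w\in S\setminus RB$, return $w$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{weights}
If the design has margin $\gamma$ for $S$, then {\tt Far Search} returns a point with probability at least $1/2$. It makes at most $2T$ membership queries.
\end{lemma}

\begin{proof}
We have $0\le r_t(y)\le M$, and the expectation of $r_t(y)$ given the past is $P_y(S)\le1$. Since $e^x\le1+x+x^2$ on $[0,1]$,
\[
\ln\frac{\pi_{t+1}(y')}{\pi_t(y')}\ge\eta r_t(y')-(\eta+\eta^2M)\sum_y\pi_t(y)r_t(y).
\]
Let $q_t=\sum_y\pi_t(y)P_y(S\setminus RB)$ be the conditional probability of returning in round $t$. By \eqref{margin}, the right-hand side has conditional expectation at least
\[
\eta(\gamma-q_t)-\eta^2M=\eta(\gamma/2-q_t).
\]
Let $\tau$ be the number of rounds executed, and sum over $t\le\tau$. The left-hand sides total at most $\ln|Y|$, and $\EE\sum_{t\le\tau}q_t\le1$. Hence
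\[
\EE\tau\le2/\gamma+4M\gamma^{-2}\ln|Y|\le T/2 .
\]
Failure implies $\tau=T$, so Markov's inequality finishes the proof. \qed
\end{proof}

We will build a probe for each guess of $S$. The next lemma mixes these probes into one that needs no guess.

\begin{lemma}\label{minimax}
Let $\mathcal U$ be a convex set that is totally bounded in a seminorm $|\cdot|_*$, and let $\zeta>0$. For each $v\in\mathcal U$, let $\Phi_v$ be a linear functional with $|\Phi_v(\cdot)|\le2|\cdot|_*$ and $\Phi_v(v)\ge\zeta$. Fix a finite $\zeta/16$-net $\{v^i\}\subset\mathcal U$. Then some convex combination of the $\Phi_{v^i}$ is at least $3\zeta/4$ on all of $\mathcal U$.
\end{lemma}

\begin{proof}
Consider the matrix game with entries $\Phi_{v^i}(v^j)$. Any mixture $\bar v$ of the $v^j$ lies in $\mathcal U$, so it is within $\zeta/16$ of some $v^i$, and $\Phi_{v^i}(\bar v)\ge7\zeta/8$. By von Neumann's minimax theorem, some mixture of rows earns at least $7\zeta/8$ against every $v^j$. Passing from the net to $\mathcal U$ loses at most $\zeta/8$. \qed
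\end{proof}

In both applications the net does not depend on $\pi$, and the matrix is affine in $\pi$. We take the lexicographically first optimal mixture, which is a measurable choice.

\begin{lemma}\label{star}
Let $0<\theta\le1$, let $J\ge1$ be an integer, and let $m+B\subset RB$. There is a design with
\[
\gamma=\frac1{16J},\quad M=128J\sqrt n\,R\,(4R)^{n/J}\theta^{-d-J},\quad |Y|\le\big(768J\sqrt n\,R\,\theta^{-J}\big)^n
\]
that has margin $\gamma$ for every Borel set $S\supset m+B$ with the following property: for some unit vector $y^*$,
\begin{equation}\label{tube}
\theta S+\lambda y^*\subset S\qquad\text{for all }\lambda\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma_k=\theta^k/(4\sqrt n)$ for $0\le k\le J$, and let $\xi$ be a standard Gaussian vector. Let $Y$ be a net of the unit sphere with mesh $\delta_0=\gamma\sigma_J/(4R)$ and at most $(3/\delta_0)^n$ points. We use two standard estimates:
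\begin{equation}\label{gauss}
\Pr\big(\|\sigma_k\xi\|>\tfrac12\big)\le\tfrac14,\qquad
d_{\rm TV}(z+\sigma_k\xi,\;z'+\sigma_k\xi)\le\frac{\|z-z'\|}{2\sigma_J}.
\end{equation}

\emph{Step 1: the guesses.} Let $\mathcal U$ consist of the Borel functions $u:\R^n\to[0,1]$ that equal $1$ on $m+B$, vanish outside $RB$, and satisfy $u(\theta z)\ge u(z)$ for all $z$. This set is convex. By \eqref{tube} with $\lambda=0$, it contains $u^*=1_{S\cap RB}$. Write
\[
u_k(z)=\EE\,u(z+\sigma_k\xi),\qquad |u|_*=\max_{0\le k\le J}\ \sup_{z\in 2RB}|u_k(z)| .
\]
For $u\in\mathcal U$, the functions $u_k$ are $1/(2\sigma_J)$-Lipschitz by \eqref{gauss}. So $\mathcal U$ is totally bounded by the Arzel\`a--Ascoli theorem.

\emph{Step 2: the choice of scale.} Fix $v\in\mathcal U$. Put $\tau_k=3/4-4\gamma k\in[1/2,3/4]$ and $A_k=\{v_k\ge\tau_k\}$. By \eqref{gauss}, $v_k\ge3/4$ on $m+B/2$ and $v_k\le1/4$ outside $2RB$. Thus $m+B/2\subset A_k\subset2RB$, and $\vol A_J\le(4R)^n\vol A_0$. Fix $k<J$ such that
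\begin{equation}\label{plateau}
\vol A_{k+1}\le(4R)^{n/J}\vol A_k .
\end{equation}

\emph{Step 3: the probe for $v$.} Let $Z$ be uniform on $A_k$. Since $v(\theta z)\ge v(z)$,
\[
v_{k+1}(\theta Z)\ge v_k(Z)\ge\tau_k .
\]
For $y\in Y$, the continuous function $\lambda\mapsto v_{k+1}(\theta Z+\lambda y)$ is at most $1/4$ for large $\lambda$. Let $\lambda_0(Z,y)$ be the first $\lambda\ge0$ at which it equals $\tau_k-3\gamma$. Let $U$ be independent of $Z$ and uniform on $[0,\ell]$, where $\ell=2\gamma\sigma_J$. Put
\[
\lambda_y=\lambda_0(Z,y)+U,\qquad V_y=\theta Z+\lambda_yy .
\]
The Lipschitz bound gives $\tau_k-4\gamma\le v_{k+1}(V_y)\le\tau_k-2\gamma$. Therefore
\begin{equation}\label{drop}
V_y\in A_{k+1},\qquad v_k(Z)-v_{k+1}(V_y)\ge2\gamma,\qquad\lambda_y\le4R .
\end{equation}

We now bound the density of $V_y$. Every line meets $A_k$ in a set of length at most $4R$. The projection of $V_y$ onto the $d$-dimensional space $y^\perp$ is $\theta$ times that of $Z$, so it has density at most $4R\theta^{-d}/\vol A_k$. Given $Z$, the remaining coordinate of $V_y$ has density at most $1/\ell$. By \eqref{plateau}, the density of $V_y$ is at most
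\[
\frac{4R\,\theta^{-d}}{\ell\,\vol A_k}\le\frac M{\vol A_{k+1}} .
\]
Let $V$ be uniform on $A_{k+1}$. With $\xi$ independent of everything else, let $P_y$ be the law of $V_y+\sigma_{k+1}\xi$, and let $\nu$ be the law of $V+\sigma_{k+1}\xi$. Since $V_y\in A_{k+1}$, we have $P_y\le M\nu$.

\emph{Step 4: the true direction.} Choose $y'\in Y$ within $\delta_0$ of $y^*$. If $Z+\sigma_k\xi\in S$, then \eqref{tube} gives
\[
\theta Z+\lambda_{y'}y^*+\sigma_{k+1}\xi\in S .
\]
Given $Z$ and $U$, replacing $y^*$ by $y'$ here moves the Gaussian mean by at most $4R\delta_0=\gamma\sigma_J$. By \eqref{gauss} and the definition of $P_y$,
\begin{equation}\label{true}
P_{y'}(S)\ge\EE\,u_k^*(Z)-\gamma/2,\qquad P_y(S\cap RB)=\EE\,u^*_{k+1}(V_y).
\end{equation}
This holds for the probe of every $v\in\mathcal U$, with the same $y'$.

\emph{Step 5: mixing.} Given $\pi$, define
\[
\Phi_v(u)=\EE\,u_k(Z)-\sum_y\pi(y)\,\EE\,u_{k+1}(V_y),
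\]
where $k$, $Z$ and $V_y$ are constructed from $v$. Then $|\Phi_v(u)|\le2|u|_*$, and $\Phi_v(v)\ge2\gamma$ by \eqref{drop}. Mix the probes with the weights of Lemma \ref{minimax}. These weights do not depend on $S$, and the mixed functional is at least $3\gamma/2$ at $u^*$. Averaging \eqref{true} with the same weights gives \eqref{margin}. \qed
\end{proof}

\subsection{Theoretical convergence}

The outer method keeps a lower estimate $a$ of $f^*$ and a convex body $D\subset\R^n$, starting from
\[
D_0=\{s(x,1):\ x\in K,\ 0\le s\le\Delta^{-1/p}\}.
\]
By John's theorem \cite{John}, a convex body in $\R^n$ lies between an ellipsoid and its concentric dilate by the factor $n$. So there are a rational vector $z_0$ and a rational invertible matrix $E$ with
\begin{equation}\label{john}
z_0+EB\subset D\subset z_0+2nEB .
\end{equation}
We take the first such pair in a fixed enumeration. Since $0\in D$, we have $\|E^{-1}z_0\|\le2n$.

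To each pair $(z_0,E)$ we will attach an affine map $\mathcal A:\R^n\to\R^n$ and a design. The parameters $R,Y,M,\gamma$ do not depend on the pair. Two properties are required:
\begin{enumerate}
\item[(i)] If $\|w\|>R$, then $\|E^{-1}\mathcal Aw\|\ge4n(n+1)$.
\item[(ii)] If $\hat g\le1$ on $D$, and $\psi$ is Borel with $\phi\le\psi\le(1+1/n)\phi$, then the design has margin $\gamma$ for $S=\{w:\hat\psi(\mathcal Aw)\le1\}$.
\end{enumerate}
A membership query $w$ is answered ``yes'' if $\mathcal Aw=s(x,1)$ for some $s\ge0$ and $x\in K$ with $s^p(f(x)-a)\le1$, and ``no'' otherwise. This takes at most one value of $f$.

\begin{algorithm}[H]
\caption{{\tt Cone Search}}\label{cone}
\begin{algorithmic}
\State {\bf Input:} $\varepsilon,\beta,\Delta,p$, and maps and designs satisfying (i) and (ii).
\State Choose $\bar x\in K$. Let $a:=f(\bar x)-\Delta$, $D:=D_0$, $I:=6n\Lambda$.
\While{$\Gamma:=f(\bar x)-a>\varepsilon\Delta$}
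\State Find $z_0,E$ as in \eqref{john}. Run {\tt Far Search} independently $\lceil\log_2(I/\beta)\rceil$ times.
\State (1) If an evaluated point has $f(x)<a+\Gamma/2$, stop the runs and set $\bar x:=x$.
\State (2) Otherwise, if a run returns $w$, set $D:=\conv(D\cup\{\mathcal Aw\})$.
\State (3) Otherwise, set $a:=a+\Gamma/(2n+2)$.
\EndWhile
\State {\bf Output:} $\bar x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{outer}
Under (i) and (ii), {\tt Cone Search} makes $O(Tn\Lambda\ln(n\Lambda/\beta))$ calls, with $T$ as in Algorithm \ref{far}. It returns an $\varepsilon$-solution with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Cases (1) and (3) multiply $\Gamma$ by at most $1-1/(2n+2)$. Together they occur at most $3n\Lambda$ times.

In case (2), measure distances in the norm $\|E^{-1}\cdot\|$. The body $D$ contains $0$ and has diameter at most $4n$. By (i), the new point is at distance at least $4n^2$ from $D$. A ray from this point that meets $D$ does so in an interval $[r_1,r_2]$ with $r_2\le(1+1/n)r_1$, and the new body contains the whole interval $[0,r_2]$. Since $r_2^n-r_1^n\le(1-1/e)r_2^n$, integration in polar coordinates shows that the volume grows by a factor greater than $3/2$.

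Each added point $s(x,1)$ has $s^p\le2/\Gamma<2/(\varepsilon\Delta)$. Hence $D\subset(2/\varepsilon)D_0$ at all times, and case (2) occurs at most $n\ln(2/\varepsilon)/\ln(3/2)\le3n\Lambda$ times. So there are at most $I$ iterations, which gives the number of calls.

For correctness, consider the invariant ``$a\le f^*$ and $\hat g\le1$ on $D$''. It holds initially, and case (1) does not affect it. Case (2) preserves it, because $\hat g$ is convex and $sg(x)\le s(f(x)-a)^{1/p}\le1$ at the added point. Case (3) can break it only if
\[
a\le f^*<a+\Gamma/(2n+2).
\]
In that situation, put $\psi=(f-a)^{1/p}$ where $f\ge a+\Gamma/2$, and $\psi=\phi$ elsewhere. On the first set, $f^*-a\le(f-a)/(n+1)$. Hence $\phi\le\psi\le(1+1/n)\phi$ on $K$. Until case (1) occurs, all answers agree with membership in the set $S$ from (ii). By Lemma \ref{weights}, case (3) has conditional probability at most $\beta/I$.

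So the invariant holds to the end with probability at least $1-\beta$. Then $f(\bar x)-f^*\le\Gamma\le\varepsilon\Delta$. \qed
\end{proof}

\begin{theorem}\label{main}
Let $f$ satisfy \eqref{env} and \eqref{ray}. With the design of Lemma \ref{star}, {\tt Cone Search} returns an $\varepsilon$-solution with probability at least $1-\beta$ after at most
\[
c^{\,d}\,\exp\Big(C\sqrt{d\,\ln c\,\ln(bn)}\Big)\,(bn)^C\,\Lambda\ln(\Lambda/\beta)
\]
oracle calls.
\end{theorem}

\begin{proof}
Take
\begin{gather*}
\mathcal Aw=\frac{Ew}{2b},\qquad m=E^{-1}z_0,\qquad R=8bn(n+1),\\
\theta=\frac1{c(1+1/n)},\qquad J=\left\lceil\sqrt{\frac{n\ln(4R)}{\ln(1/\theta)}}\right\rceil .
\end{gather*}
Property (i) is immediate, and $m+B\subset RB$ because $\|m\|\le2n$.

In the setting of (ii), we have $\hat\psi\le2b\hat g$ and $\mathcal A(m+B)\subset D/(2b)$. So $m+B\subset S$. If $\hat\psi(z)\le1$ and $\lambda\ge0$, then \eqref{lift} gives
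\[
\hat\psi\big(\theta z+\lambda(x^*,1)\big)\le(1+1/n)\,c\,\theta\,\hat\phi(z)\le1 .
\]
Thus \eqref{tube} holds with $y^*$ the unit vector in the direction of $E^{-1}(x^*,1)$. Lemma \ref{star} now gives (ii).

It remains to estimate $T$. Since $1/(2n)\le\ln(1/\theta)\le\ln(2b)$, the numbers $J$, $R$, $1/\gamma$ and $\ln|Y|$ are all at most $(bn)^C$. By the choice of $J$,
\[
(4R)^{n/J}\theta^{-d-J}\le\theta^{-n}\exp\Big(2\sqrt{n\ln(1/\theta)\ln(4R)}\Big).
\]
Finally, $n\ln(1/\theta)\le d\ln c+\ln(eb)$ and $\ln(4R)\le C\ln(bn)$. Substituting these bounds into Lemma \ref{outer} proves the theorem. \qed
\end{proof}

\begin{corollary}\label{parabolas}
Let $f$ satisfy \eqref{good} and \eqref{raygood}. For every $\delta\in(0,1]$, a point with $\|x-x^*\|\le\varepsilon\diam K$ can be found with probability at least $1-\beta$ using at most
\[
\kappa^{(1+\delta)d/2}\,(nL/\mu)^{C/\delta}\,\Lambda\ln(\Lambda/\beta)
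\]
calls.
\end{corollary}

\begin{proof}
We may assume that $\kappa\le L/\mu$. Apply Theorem \ref{main} with $p=2$, $b=\sqrt{L/\mu}$, $c=\sqrt\kappa$, $\Delta=\frac L2(\diam K)^2$ and accuracy $\varepsilon^2\mu/L$. Then use the inequality $C\sqrt{st}\le\delta s+C^2t/(4\delta)$ with $s=d\ln c$ and $t=\ln(bn)$. \qed
\end{proof}

\textbf{Remark.} The cost is polynomial in $d$ whenever $L/\mu\le d^{O(1)}$ and $\kappa=1+O(\ln d/d)$. The polynomial method of \cite[Theorem 2]{BBG} requires $L/\mu=1+O(1/d)$. On that smaller class it remains faster, with $O(d)$ calls per iteration.

\section{Functions with convex bounds}

Now assume only \eqref{env}. Theorem \ref{main} applies with $c=b$. Convexity makes Gaussian smoothing unnecessary, and a second design removes the subexponential factor.

\subsection{Theoretical analysis}

\begin{theorem}\label{convex}
Let $f$ satisfy \eqref{env}. With a suitable design, {\tt Cone Search} returns an $\varepsilon$-solution with probability at least $1-\beta$ after $O\big(b^d\,n^{14}\ln(bn)\,\Lambda\ln(n\Lambda/\beta)\big)$ calls.
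\end{theorem}

\begin{proof}
Put $b'=b(1+1/n)$, $\theta=(1-1/n)/b'$, $R=7n^3$ and $\mathcal Aw=(z_0/b'+Ew)/n$. Property (i) holds because $(R-2n)/n\ge4n(n+1)$.

\emph{The set $S$.} In the setting of (ii), we have $\hat g\le\hat\psi\le b'\hat g$ and $\hat g(z_0)\le1$. The convex set $Q=\{w:\hat g(z_0+Ew)\le n+1\}$ contains $B$. By subadditivity of $\hat g$, it also contains $S$. Let $y^*$ be the unit vector in the direction of $E^{-1}(x^*,1)$, so that $\hat g(Ey^*)=0$. For $w\in Q$ and $\lambda\ge0$,
\[
\hat\psi\big(z_0/b'+E(\theta w+\lambda y^*)\big)\le b'\big(\theta(n+1)+1/b'-\theta\big)=n .
\]
Hence
\begin{equation}\label{sandwich}
\theta Q+\lambda y^*\subset S\subset Q\qquad(\lambda\ge0).
\end{equation}

\emph{The probes.} Let $Y$ be a net of the unit sphere with mesh $\theta/(12R(n+1))$ and $\ln|Y|=O(n\ln(bn))$. Let $\mathcal U$ be the set of sublinear functions $h$ with $\|\cdot\|/R\le h\le\|\cdot\|$. It is convex and totally bounded in the supremum norm on $2RB$. It contains the gauge $h^*$ of $Q\cap RB$.

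For $h\in\mathcal U$, let $Z$ be uniform on $A=\{h\le1\}$. Let $\lambda_0$ be the largest $\lambda\ge0$ with $\theta Z+\lambda y\in A$. Put $V_y=\theta Z+(\lambda_0+U)y$, with $U$ independent and uniform on $[0,1/n]$. Then
\[
1\le h(V_y)\le1+1/n,\qquad\lambda_0+U\le3R,\qquad\EE\,h(Z)=n/(n+1).
\]
The projection argument from Step 3 of Lemma \ref{star} bounds the density of $V_y$ by $2Rn\theta^{-d}/\vol A$. Let $V$ be uniform on $(1+1/n)A$, and let $s$ be independent and uniform on $(0,2R]$. The laws $P_y$ of $V_y/s$ and $\nu$ of $V/s$ form a probe with $M=2enR\theta^{-d}$.

\emph{The margin.} If $s<h^*(V_y)$, then $V_y/s\notin S\cap RB$. Also $h^*(V_y)\le2R$. Therefore
\[
2R\,\big(1-P_y(S\cap RB)\big)\ge\EE\,h^*(V_y).
\]
For the net point $y'$ nearest to $y^*$, we can write $V_{y'}=\theta Z'+(\lambda_0+U)y^*$ with $\|Z'-Z\|\le1/(4n+4)$. By \eqref{sandwich}, $V_{y'}/s\in S$ whenever $s>h^*(Z')$. Therefore
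\[
2R\,\big(1-P_{y'}(S)\big)\le\EE\,h^*(Z)+1/(4n+4).
\]
Apply Lemma \ref{minimax} to $\Phi_h(u)=\sum_y\pi(y)\EE\,u(V_y)-\EE\,u(Z)$ with $\zeta=1/(n+1)$. Subtracting the last two inequalities and averaging shows that the mixed probe satisfies \eqref{margin} with $\gamma=1/(4R(n+1))$. This proves (ii).

Since $\theta^{-d}\le e^2b^d$, we get $T=O(b^dn^{13}\ln(bn))$. Lemma \ref{outer} completes the proof. \qed
\end{proof}

\begin{corollary}\label{quadratic}
Suppose that $q(x-x^*)\le f(x)-f^*\le\kappa\,q(x-x^*)$ for an unknown positive semidefinite quadratic form $q$. Then $O\big(\kappa^{d/2}n^{14}\ln(\kappa n)\,\Lambda\ln(n\Lambda/\beta)\big)$ calls suffice for an $\varepsilon$-solution, whatever the condition number of $q$.
\end{corollary}

\begin{proof}
Take $p=2$, $b=\sqrt\kappa$ and $g(x)=\sqrt{q(x-x^*)}$. \qed
\end{proof}

\section{Lower bounds}

The factor $c^d$ is needed on every convex body. Its counterpart $\kappa^{d/2}$ is needed even within class \eqref{good}.

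\begin{theorem}\label{lower}
Consider a randomized method that makes at most $N$ calls and succeeds with probability at least $1/2$ on every function of the stated class.
\begin{enumerate}
\item[(a)] Let $K$ be any convex body and let $b\ge c$. Finding an $\varepsilon$-solution under \eqref{env} and \eqref{ray} requires
\[
N\ge\Big(\frac{c^d}{272}-2\Big)\left\lfloor\frac{\ln(1/\varepsilon)}{p\ln(16cdn)}\right\rfloor .
\]
\item[(b)] Let $K$ be a cube with equal edges and let $L/\mu\ge4n\kappa$. Finding $x$ with $\|x-x^*\|\le\diam K/(5n\sqrt\kappa)$ under \eqref{good} and \eqref{raygood} requires $N\ge\kappa^{d/2}/12-1$. This remains true if $f$ also satisfies the assumption of Corollary \ref{quadratic}.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix. Combining (b) with Corollary \ref{parabolas} gives the following.

\begin{corollary}
Let $N^*$ be the optimal number of calls for the problem in Theorem \ref{lower}(b), and let $d\to\infty$. If $\kappa>1$ is fixed and $L/\mu\le e^{o(d)}$, then $N^*=\kappa^{d/2+o(d)}$. If $L/\mu\le d^{O(1)}$, then $N^*$ is polynomial in $d$ if and only if $\kappa=1+O(\ln d/d)$.
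\end{corollary}

\textbf{Remark.} The hard functions in (b) are anisotropic. We do not claim optimality on class \eqref{good} when $L/\mu<4n\kappa$.

\section{Conclusion}

For a function between two parabolas, the exponential cost of global minimization is controlled by its oscillation along rays. For fixed $\kappa>1$, even a discontinuous variation between rays of size $e^{o(d)}$ leaves the upper bound at $\kappa^{d/2+o(d)}$, and this bound is attained. The same holds for unknown convex bounds on any convex body.

Three questions remain. The first is whether the subexponential factor in \eqref{bound} can be removed. The second is whether \eqref{env} can be dropped with the same exponent, as it can for $c=p=1$ \cite{LV}. The third is whether the designs can be sampled in time comparable to the number of calls.

\appendix
\section{Proof for Section 4}

\emph{A random center.} Put $\varrho=2\sqrt n$ and $H(x)=\sqrt{1+\|x\|^2}$. Let $u$ be uniform on the unit sphere of $\R^n$. Since $\EE u_n^2=1/n$ and $\EE u_n^4\le3/n^2$, the Paley--Zygmund inequality gives $\Pr(|u_n|\ge1/\varrho)\ge1/6$. Condition on this event and put $y=(u_1,\dots,u_d)/u_n$. Then $H(y)\le\varrho$.

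Let $G_y(x)$ be the distance from $(x,1)$ to the line $\R(y,1)$. This function is convex, and
\[
G_y(x)^2=\|x-y\|^2-\langle x-y,y\rangle^2/H(y)^2 .
\]
In particular,
\begin{equation}\label{dist}
\|x-y\|/\varrho\le G_y(x)\le\|x-y\|,\qquad G_y(x)\le H(x).
\end{equation}
For fixed $x$, the ratio $G_y(x)/H(x)$ is the sine of the angle between $u$ and $(x,1)$. Before conditioning, its square has density proportional to $t^{d/2-1}(1-t)^{-1/2}$ on $(0,1)$. The substitution $t=s^2t'$ shows that the sine is at most $s$ with probability at most $s^d$. After conditioning,
\begin{equation}\label{cap}
\Pr\big(G_y(x)\le sH(x)\big)\le6s^d\qquad(s\ge0).
\end{equation}

\emph{Part (b).} After a similarity, $K=[-\varrho,\varrho]^d$. Take $f=\min\{H^2,\kappa G_y^2\}$, whose minimizer is $y\in K$. Then $G_y^2\le f\le\kappa G_y^2$. This is the assumption of Corollary \ref{quadratic}, and it implies \eqref{raygood}. By \eqref{dist}, a fixed multiple of $f$ satisfies \eqref{good}.

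The function $f$ equals $H^2$ outside the set $F=\{\kappa G_y^2<H^2\}$. Since $\diam K\le4n$, a successful output has $\sqrt\kappa\,\|x-y\|<1$ and so lies in $F$. Fix the random seed of the method and run it on $H^2$, with at most $N$ calls. This gives at most $N+1$ points, counting the output, and they do not depend on $y$. The method can succeed on $f$ only if one of them lies in $F$. By \eqref{cap}, $1/2\le6(N+1)\kappa^{-d/2}$, which proves (b).

\emph{Part (a): the functions.} The class is invariant under affine maps of $K$ and under rescaling $f$ together with $\Delta$. By John's theorem we may assume $2\varrho B\subset K\subset2\varrho dB$ and $\Delta=(3\varrho d)^p$. Put
\[
\sigma=\frac1{cd},\qquad r=\frac\sigma{2\varrho},\qquad\omega=\frac r{2\varrho}=\frac1{16cdn}.
\]
Let $k$ be the integer part in the statement. We may assume $k\ge1$. Draw $y_1,\dots,y_k$ independently as above. Define $x^{(1)}=x$, $x^{(j+1)}=(x^{(j)}-y_j)/r$, and
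\begin{gather*}
g_j(x)=\omega^{j-1}\big(G_{y_j}(x^{(j)})-\sigma\big)_+,\qquad h_j(x)=\omega^{j-1}H(x^{(j)}),\\
g=\max_{j\le k}g_j,\qquad\phi=\max_{j\le k}\min\{h_j,c\,g_j\},\qquad f=\phi^p .
\end{gather*}
The function $g$ is convex, and $g_j\le h_j$ gives $g\le\phi\le cg$. The point $x^*=\sum_jr^{j-1}y_j$ lies in $K$ and satisfies $\|x^{*(j)}-y_j\|\le2r\varrho=\sigma$ for all $j$. Hence $\phi(x^*)=0$, and \eqref{env} and \eqref{ray} hold. Moreover,
\[
H(x^{(j+1)})\le1+\frac{\|x^{(j)}\|+\varrho}r\le\frac{2\varrho}rH(x^{(j)}),
\]
so $h_1\ge\dots\ge h_k\ge\omega^{k-1}$. In particular, $f\le H^p\le\Delta$ on $K$.

Let $F_j=\{cg_j<h_j\}$. If $x\notin F_j$, then
\begin{equation}\label{hide}
\phi(x)=\max\Big\{h_j(x),\ \max_{i<j}\min\{h_i(x),c\,g_i(x)\}\Big\}.
\end{equation}
This value depends only on $x$ and $y_1,\dots,y_{j-1}$. It is at least $\omega^{k-1}>3\varrho d\,\omega^k\ge(\varepsilon\Delta)^{1/p}$. So every $\varepsilon$-solution lies in all the sets $F_j$. For fixed $x$ and $y_1,\dots,y_{j-1}$, the bound \eqref{cap} and $H\ge1$ give
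\[
\Pr(x\in F_j)\le6(1/c+\sigma)^d\le q:=17c^{-d}.
\]

\emph{Part (a): counting calls.} We simulate the method in stages. In stage $j$ the simulator knows $y_1,\dots,y_{j-1}$ and tests whether the current query lies in $F_j$. If it does not, the simulator answers by \eqref{hide}. If it does, $y_j$ is revealed and the same point is tested in the next stage. After stage $k$ the function is known. The output is treated as one more query. There are at most $N+1+k$ tests, and a successful run completes all $k$ stages.

Condition on the seed and on the history at the start of stage $j$. The sequence of points tested under negative answers is then fixed, and $y_j$ still has its original law. So the stage is completed within $1/(8q)$ tests with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $k/2$ stages are completed that quickly. This event intersects the event of success. Hence
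\[
N+1+k\ge\frac k{16q}=\frac{kc^d}{272},
\]
which proves (a). \qed

\end{document}
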